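# Order 3/2 is Optimal for Force-Based Hybrid Monte-Carlo with Lipschitz Forces at Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beskos, Pinski, Sanz-Serna and Stuart defined a Hybrid Monte-Carlo (HMC) algorithm on a Hilbert space for targets with a Lipschitz force. They used Strang's splitting and suggested that more elaborate integrators be considered. Without further smoothness, the known order of accuracy of this splitting is one, as for the Verlet method. Order 3/2 has been obtained by randomizing the integrator. We determine the best possible worst-case order when the initial point is drawn from the equilibrium distribution.

We show that: (i) the unmodified splitting with step $h$ has root mean square error and mean rejection probability $\mathcal O(h^{3/2})$; (ii) no integrator that accesses the target only through $n$ force evaluations has worst-case error $o(n^{-3/2})$ at a time $T\notin2\pi\mathbb Z$, and the same barrier holds for the rejection probability if the accept/reject rule is valid and the moves have size of order one; and (iii) the Wasserstein distance by which the splitting displaces the equilibrium distribution is $\mathcal O(h^2)$. For the Verlet method on $\mathbb R^N$ the trajectory and Wasserstein bounds are $\mathcal O(\sqrt N h^{3/2})$ and $\mathcal O(\sqrt N h^2)$. An example shows that the rejection bound can fail away from equilibrium.

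## 1. Introduction

Let $\pi_0=N(0,\mathcal C)$ be a Gaussian measure on a separable Hilbert space $\mathcal H$, and consider the target

$$\frac{d\pi}{d\pi_0}(q)\propto\exp\bigl(-\Phi(q)\bigr).\tag{1}$$

The paper [5] constructs a version of HMC [12] that is defined on $\mathcal H$ itself. Its only smoothness hypothesis is that the force $f=-D\Phi$ be Lipschitz. Proposals are computed by Strang's splitting, and the concluding section of [5] raises the possibility of using better integrators. Our aim is to find out how much can be gained in this way under the same hypotheses.

For smooth forces the Strang and Verlet schemes have order two, which underlies the $N^{1/4}$ scaling of HMC for products in $\mathbb R^N$ [4, 8]. For Lipschitz forces the estimates in use have order one; see [6] and [7, Appendix E.2]. Bou-Rabee and Marsden [6] raised the order to $3/2$ by evaluating the force at a random time within each step, in the spirit of the randomized midpoint method [19]. This suggests that the integrator of [5] could be improved by randomization.

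We show that, at equilibrium, the deterministic scheme already has order $3/2$. This applies to both the trajectory error and the rejection probability. We then prove that no integrator based on force evaluations has a higher worst-case order in either respect. The error in the distribution is smaller still: in the Wasserstein metric it has order two. To our knowledge these upper bounds are new also for the Verlet method on $\mathbb R^N$ with a general Lipschitz gradient.

The gain of half an order comes from velocity averaging [13]. First order errors accumulate only if the force oscillates along the trajectory in resonance with the time grid, and at equilibrium such resonances carry little weight. We prove this with constants independent of the dimension, using a positive commutator. The multiplier is a Hermite analogue of the Fourier multipliers of Jabin, Lin and Tadmor [15] and Arsénio and Lerner [2], and the commutation relations are those used in hypocoercivity [21]. Champagnat and Jabin [11] exploited oscillations of a rough force along trajectories to prove well-posedness.

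The lower bounds use Bakhvalov's random bumps [3]. Related bounds on trajectory errors are known for initial value problems [14] and Langevin dynamics [9]. Here we apply the argument to the energy error, so that it also limits the acceptance probability. Two other related results are the optimal linear stability of Strang's splitting [10] and Tupper's obstruction to conserving both energy and volume [20].

Section 2 recalls the algorithm and Section 3 states the results. The proofs are collected in Section 4; as in [5], the upper bounds are established in finite dimensions before passing to the limit. Section 5 gives an example away from equilibrium and an application to unadjusted HMC. Section 6 concludes, and the Appendix contains a smoothing argument.

## 2. HMC on a Hilbert Space

### 2.1. Assumptions

Let $\lambda_j^2>0$ be the eigenvalues of $\mathcal C$, and let $q_j$ be the coordinates of $q$ in the corresponding eigenbasis. The space $\mathcal H^s$ has norm $|q|_s^2=\sum_j j^{2s}q_j^2$, and we use the same symbol for the product norm on pairs. The following are Conditions 3.1–3.3 of [5].

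**Condition 2.1.** *There are $\kappa>1/2$, $\ell\in[0,\kappa-1/2)$ and $K>0$ such that:*

*(i) $\lambda_j\asymp j^{-\kappa}$;*

*(ii) $\Phi:\mathcal H^\ell\to\mathbb R$ is differentiable and $|f(q)-f(q')|_{-\ell}\le K|q-q'|_\ell$;*

*(iii) $\Phi(q)+\epsilon|q|_\ell^2$ is bounded below for every $\epsilon>0$.*

Put $\Pi=\pi\otimes\pi_0$ and $\Pi_0=\pi_0\otimes\pi_0$. By Fernique's theorem,

$$M^2:=\mathbb E_\Pi\bigl(|q|_\ell^2+|v|_\ell^2+|f(q)|_{-\ell}^2\bigr)<\infty .$$

### 2.2. Flow and Integrator

The flow $\Xi^t$ of the system $\dot q=v$, $\dot v=-q+\mathcal Cf(q)$ preserves $\Pi$ [5, Theorem 3.1]. It is approximated by means of the kicks and rotations

$$\Xi_1^t(q,v)=(q,\,v+t\,\mathcal Cf(q)),\qquad \Xi_2^t(q,v)=(q\cos t+v\sin t,\,-q\sin t+v\cos t).$$

One step of the integrator is

$$\Psi_h=\Xi_1^{h/2}\circ\Xi_2^h\circ\Xi_1^{h/2}.\tag{2}$$

Throughout, $T>0$ is fixed and $h=T/n\le1$.

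### 2.3. Accept/Reject Rule

The proposal $(q^*,v^*)=\Psi_h^n(q,v)$ is accepted with probability

$$a=1\wedge e^{-\Delta},\qquad \Delta=\Phi(q^*)-\Phi(q)+\Delta_0.\tag{3}$$

Here $\Delta_0$ is the change in the quadratic part of the energy. A kick of length $t$ applied at $(q,v)$ contributes $t\langle f(q),v\rangle+\frac12t^2|\mathcal C^{1/2}f(q)|^2$ to $\Delta_0$, and rotations contribute nothing. Adding these contributions gives formula (28) of [5].

## 3. The Results

### 3.1. Accuracy at Equilibrium

**Theorem 3.1.** *Under Condition 2.1 there is $C=C(T,K,\mathcal C,\ell)$ such that*

$$\bigl(\mathbb E_\Pi|\Psi_h^n-\Xi^T|_\ell^2\bigr)^{1/2}\le CMh^{3/2},\qquad \mathbb E_\Pi(1-a)\le CM^2h^{3/2}.$$

### 3.2. A Barrier for Force-Based Integrators

Fix $\mathcal C$ and $\ell$. Let $\mathcal P$ be the class of potentials that satisfy Condition 2.1 with $K=1$, $|\Phi|\le1$ and $|f|_{-\ell}\le1$. On this class

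$$e^{-2}\Pi_0\le\Pi\le e^2\Pi_0,\tag{4}$$

so the bounds in Theorem 3.1 are uniform over $\mathcal P$.

**Definition 3.1.** A *force-based integrator with $n$ evaluations* is a measurable procedure of the following kind. It receives $(q,v)$ and an independent random seed. It chooses $n$ points successively, each in the light of the previous answers, and learns $f$ at each of them. It has no other access to $\Phi$. It returns a point $(q^*,v^*)$ and a real number $\Delta_0$, which define $\Delta$ and $a$ through (3).

For $\eta\in(0,1)$, the integrator is *$\eta$-admissible* if, for every $\Phi\in\mathcal P$ and $(q,v)\sim\Pi$,

$$\mathbb E\,e^{-\Delta}\le1,\qquad \mathbb P\bigl(|q_1^*-q_1|\ge\eta\bigr)\ge\eta.\tag{5}$$

The first condition in (5) holds whenever $e^{-\Delta}$ is a Metropolis–Hastings ratio. By the Cameron–Martin formula it also holds for every composition of kicks and rotations whose coefficients are real numbers determined by the seed. The second condition excludes procedures that avoid rejection by staying still.

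The scheme (2) uses $n+1$ evaluations. For $\Phi\in\mathcal P$, both the scheme and the exact flow satisfy

$$|q_1^*-q_1\cos T-v_1\sin T|\le\lambda_1^2T.\tag{6}$$

If $T\notin2\pi\mathbb Z$, it follows from (4) and (6) that the scheme is $\eta$-admissible with $\eta$ independent of $n$.

**Theorem 3.2.**

*(i) For each $\eta\in(0,1)$ there is $c=c(\eta,\lambda_1)>0$ such that every $\eta$-admissible force-based integrator with $n\ge1$ evaluations satisfies*

$$\sup_{\Phi\in\mathcal P}\mathbb E_\Pi(1-a)\ge c\,n^{-3/2}.$$

*(ii) For each $T\notin2\pi\mathbb Z$ there is $c=c(T,\lambda_1)>0$ such that every force-based integrator with $n\ge1$ evaluations satisfies*

$$\sup_{\Phi\in\mathcal P}\mathbb E_\Pi\bigl|(q^*,v^*)-\Xi^T(q,v)\bigr|_\ell\ge c\,n^{-3/2}.$$

*The expectations include the seed. Both bounds hold with the supremum restricted to smooth potentials, even if each evaluation also reveals all derivatives of $f$ at the chosen point.*

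Thus higher order splittings, force-gradient terms, adaptive steps and randomization cannot improve the worst-case order of (2) on $\mathcal P$. Integrators that use values of $\Phi$ to build the proposal are not covered.

### 3.3. The Error in Distribution

We write $W_2$ for the quadratic Wasserstein distance and $\#$ for the push-forward.

**Theorem 3.3.** *Under Condition 2.1, with $W_2$ taken in the norm $|\cdot|_\ell$,*

$$W_2\bigl((\Psi_h^n)_\#\Pi,\Pi\bigr)\le C(T,K,\mathcal C,\ell)\,Mh^2.$$

### 3.4. Standard HMC on $\mathbb R^N$

**Theorem 3.4.** *Let $\pi\propto e^{-U}$ be a probability measure on $\mathbb R^N$ with $\nabla U$ $L$-Lipschitz, and let $\Pi=\pi\otimes N(0,I)$. Let $\Xi^t$ be the flow of $\ddot x=-\nabla U(x)$ and let $\Psi_h$ be the velocity Verlet step. Then, with $C=C(T,L)$,*

$$\bigl(\mathbb E_\Pi|\Psi_h^n-\Xi^T|^2\bigr)^{1/2}\le C\sqrt N\,h^{3/2},\qquad W_2\bigl((\Psi_h^n)_\#\Pi,\Pi\bigr)\le C\sqrt N\,h^2 .$$

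*If $T\notin2\pi\mathbb Z$, every force-based integrator with $n$ evaluations has root mean square error at least $c(T)\sqrt N\,n^{-3/2}$ under $\Pi$ for some smooth $U$ with $0\le D^2U\le2I$.*

## 4. Proofs and Finite Dimensional Approximation

### 4.1. A Finite Dimensional Statement

We treat the two schemes together. On $\mathbb R^N$ let

$$U(x)=\tfrac12\omega^2|x|^2+V(x),\qquad \omega\in\{0,1\},\qquad F=-\nabla V,$$

with $e^{-U}$ integrable. Write $z=(x,v)$, $H=U(x)+\frac12|v|^2$, $\pi\propto e^{-U}$ and $\Pi\propto e^{-H}$. Let $\Xi^t$, $\Xi_1^t$ and $\Xi_2^t$ be the Hamiltonian flows of $H$, $V$ and $H-V$. Define $\Psi_h$ by (2). The case $\omega=0$ is the Verlet method.

Let $Q$ be a symmetric matrix with $0<Q\le I$. Set $|x|_-=|Qx|$ and $|x|_+=|Q^{-1}x|$, so that $|x|_-\le|x|\le|x|_+$. We assume

$$|F(x)-F(y)|_+\le L|x-y|_-,\qquad S^2:=\mathbb E_\Pi\bigl(|v|_-^2+\omega^2|x|_-^2+|F(x)|_+^2\bigr)<\infty.\tag{7}$$

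In Subsections 4.1–4.5, $C$ depends only on $L$ and $T$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Pi)$, and $W_2$ is Euclidean.

**Proposition 4.1.** *Under (7):*

*(i) $\mathbb E_\Pi|\Psi_h^n-\Xi^T|_+^2\le CS^2h^3$;*

*(ii) $\mathbb E_\Pi|H\circ\Psi_h^n-H|\le CS^2h^{3/2}$;*

*(iii) $W_2((\Psi_h^n)_\#\Pi,\Pi)\le CSh^2$.*

By the Appendix we may assume that $V$ is smooth, that its derivatives of order at least two are bounded, and that $\pi$ has moments of all orders. These properties justify the calculations but do not enter the constants. Put $\Lambda=1+L$, which bounds the operator norm of $D^2U$.

### 4.2. Preliminaries

The generator $X=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ of the flow is antisymmetric. With adjoints taken in $L^2(\Pi)$,

$$X=A-A^*,\qquad A=\nabla_v^*\nabla_x,\qquad A^*=\nabla_x^*\nabla_v .$$

For $u\in L^2(\Pi)$, let $u_m$ be its component of Hermite degree $m$ in $v$. Then $\|\nabla_vu_m\|^2=m\|u_m\|^2$. The operator $A$ raises the degree by one, and $A^*$ lowers it by one.

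**Lemma 4.1.** *Let $u$ have Hermite degree $m$, and suppose its derivatives up to order three have polynomial growth. Then*

$$\|Au\|^2\le(m+1)\|\nabla_xu\|^2,\tag{8}$$

*with equality for $m=0$, and*

$$\|A^*u\|^2\le\|Au\|^2-\|\nabla_xu\|^2+\Lambda m\|u\|^2\le m\|\nabla_xu\|^2+\Lambda m\|u\|^2.\tag{9}$$

*Proof.* Let $Z=\sum_{i,j}\langle\partial_{v_i}\partial_{x_j}u,\partial_{v_j}\partial_{x_i}u\rangle$. Integration by parts, in $v$ and in $x$ respectively, gives

$$\|Au\|^2=\|\nabla_xu\|^2+Z,\qquad \|A^*u\|^2=\langle\nabla_vu,D^2U\,\nabla_vu\rangle+Z.$$

By the Cauchy–Schwarz inequality, $|Z|\le\|\nabla_v\nabla_xu\|^2=m\|\nabla_xu\|^2$. The claims follow. □

We also use the semigroup $P_t=\exp(-t\nabla_x^*\nabla_x)$ of the diffusion $dY=-\nabla U(Y)\,dt+\sqrt2\,dW$. It acts on the variable $x$ only. It preserves the space $C_b^\infty$ of functions that are bounded together with all their derivatives.

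### 4.3. Averaging Along the Flow

The next estimate is the source of the extra half order.

**Lemma 4.2.** *Let $G\in L^2(\Pi)$ be affine in $v$. For $|\xi|\ge1$, $t\le T$ and $\theta\in C^1[0,t]$,*

$$\Bigl\|\int_0^te^{-i\xi s}\,\theta(s)\,G\circ\Xi^s\,ds\Bigr\|\le C\,\|\theta\|_{C^1}\,|\xi|^{-1/2}\,\|G\|.$$

*Proof.* Put $\gamma=5\Lambda$ and

$$\mathcal RG=\int_0^\infty e^{-(\gamma+i\xi)s}\,G\circ\Xi^s\,ds .$$

The operator $\mathcal R$ has norm at most $1/\gamma$. By density we may assume that the coefficients of $G$, as an affine function of $v$, lie in $C_b^\infty$.

For $j\ge1$ the $j$th derivatives of $\Xi^s$ are $\mathcal O(e^{j\Lambda s})$, and $|\Xi^sz|=\mathcal O(e^{\Lambda s}(1+|z|))$. Hence $u=\mathcal RG$ and its derivatives up to order three grow at most linearly in $z$. Moreover

$$(\gamma+i\xi)u-Xu=G.\tag{10}$$

This equation gives

$$e^{-i\xi s}G\circ\Xi^s=\Bigl(\gamma-\frac d{ds}\Bigr)\bigl(e^{-i\xi s}u\circ\Xi^s\bigr).$$

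After an integration by parts in $s$, it is therefore enough to prove

$$\|\mathcal RG\|\le C|\xi|^{-1/2}\quad\text{when }\|G\|\le1.\tag{11}$$

Set $d_m=\|\nabla_xu_m\|^2$ and $D^2=d_0+d_1+d_2$. Note that $\|u\|\le1$. The series below converge absolutely, since $\sum_m(m+1)(d_m+\|u_m\|^2)<\infty$.

*Step 1: a positive commutator.* We claim that

$$D^2\le C\bigl(1+\|u\|\,\|\nabla u\|\bigr).\tag{12}$$

Write $p_m=Au_{m-1}$, with $p_0=0$, and $r_m=A^*u_{m+1}$. Then $(Xu)_m=p_m-r_m$. Lemma 4.1 gives

$$\|r_0\|+\|p_1\|+\|r_1\|\le C(1+D).\tag{13}$$

Define the weights $w_m=(m+2)^{-1/2}$ for $m\ge-1$, and $\bar w_m=\frac12(w_{m-1}+w_m)$ for $m\ge0$. Our multiplier is

$$Bu=\sum_{m\ge0}(w_{m-1}p_m+w_mr_m).$$

The number $\langle u,Bu\rangle=2\operatorname{Re}\sum_mw_m\langle Au_m,u_{m+1}\rangle$ is real. By (8) its modulus is at most $2\|\nabla_xu\|\,\|u\|$. Pair (10) with $Bu$ and take real parts, so that the term containing $\xi$ disappears. Since $G$ has components of degrees $0$ and $1$ only, (13) yields

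$$\operatorname{Re}\langle Xu,Bu\rangle\le2\gamma\|u\|\,\|\nabla_xu\|+C(1+D).\tag{14}$$

For a lower bound we use the identity

$$\operatorname{Re}\langle p_m-r_m,\,w_{m-1}p_m+w_mr_m\rangle=\bar w_m\bigl(\|p_m\|^2-\|r_m\|^2\bigr)+\tfrac12(w_{m-1}-w_m)\|p_m-r_m\|^2 .$$

The last term is nonnegative. Sum over $m$, then apply the first inequality of (9), and then (8):

$$\begin{aligned}\operatorname{Re}\langle Xu,Bu\rangle&\ge\bar w_1d_0+\sum_{m\ge1}\bigl(\bar w_{m+1}\|Au_m\|^2-\bar w_{m-1}\|A^*u_m\|^2\bigr)\\&\ge\bar w_1d_0+\sum_{m\ge1}\bigl((m+1)\bar w_{m+1}-m\bar w_{m-1}\bigr)d_m-\Lambda\sum_{m\ge1}m\,\bar w_{m-1}\|u_m\|^2.\end{aligned}$$

Every $d_m$ has a strictly positive coefficient, because

$$\bar w_{m-1}/\bar w_{m+1}\le(1+2/m)^{1/2}<1+1/m .$$

Also $m\bar w_{m-1}\le\sqrt m$, so the last sum is at most $\|u\|\,\|\nabla_vu\|$. Comparison with (14) gives $D^2\le C(1+D+\|u\|\,\|\nabla u\|)$, and (12) follows.

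*Step 2: data at a single spatial scale.* Suppose that, for some $k\ge1$,

$$\|G\|\le1,\qquad\|\nabla_xG\|\le Ck,\qquad|\langle G,u\rangle|\le C(1+D)/k.\tag{15}$$

Pairing (10) with $u$ gives

$$\|u\|^2\le C(1+D)/k.$$

Next differentiate (10), using

$$\nabla_xXu=X\nabla_xu-D^2U\,\nabla_vu,\qquad\nabla_vXu=X\nabla_vu+\nabla_xu.$$

Pair the result with $\nabla u$. Since $\langle\nabla_vG,\nabla_vu\rangle=\langle G_1,u_1\rangle$, we obtain

$$(\gamma-\Lambda)\|\nabla u\|^2\le\operatorname{Re}\langle\nabla G,\nabla u\rangle\le\|\nabla_xG\|\,D+1\le Ck(1+D).$$

The scale $k$ cancels in the product of these two estimates, so $\|u\|\,\|\nabla u\|\le C(1+D)$. Now (12) forces $D\le C$. Thus (15) implies $\|\mathcal RG\|\le Ck^{-1/2}$.

*Step 3: summation over scales.* Let $\|G\|\le1$ and $k_j=2^j|\xi|$. In $L^2(\Pi)$,

$$G=P_{1/\xi^2}G+\sum_{j\ge0}\bigl(P_{1/(4k_j^2)}-P_{1/k_j^2}\bigr)G.$$

Each term is affine in $v$, has coefficients in $C_b^\infty$, and has norm at most one. We check (15) for each term, with $u$ and $D$ now referring to that term.

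For the first term take $k=|\xi|$. The gradient bound follows from the spectral theorem. The components of degrees $0$ and $1$ of (10), together with (13), give $|\xi|\,\|u_0+u_1\|\le C(1+D)$. This implies the last bound in (15).

For the term with index $j$ take $k=k_j$. For $\nu>0$,

$$0\le e^{-\nu/(4k^2)}-e^{-\nu/k^2}\le C\min\bigl(k/\sqrt\nu,\ \sqrt\nu/k\bigr).$$

By the spectral theorem for $\nabla_x^*\nabla_x$, the first entry of the minimum gives the gradient bound. The second bounds the pairing with $u$ by $Ck^{-1}\|\nabla_x(u_0+u_1)\|\le CD/k$.

Step 2 now gives $\|\mathcal RG\|\le C|\xi|^{-1/2}+C\sum_jk_j^{-1/2}$, which proves (11). □

### 4.4. Trajectory and Energy Errors

*Proof of Proposition 4.1(i).* Let $\sigma(t)=t$ if $\omega=0$, and $\sigma(t)=\sin t$ if $\omega=1$. Write $t_i=ih$, $z_i=\Psi_h^iz$ and $z(t)=\Xi^tz$. The map $\Xi_2^t$ is linear, and $\Xi_2^t(0,F)=(\sigma(t)F,\sigma'(t)F)$. Variation of constants gives, for $1\le i\le n$,

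$$z(t_i)=\Xi_2^{t_i}z+\int_0^{t_i}\Xi_2^{t_i-t}\bigl(0,F(x(t))\bigr)\,dt,\qquad z_i=\Xi_2^{t_i}z+h\sum_{j=0}^{i}{}''\ \Xi_2^{t_i-t_j}\bigl(0,F(x_j)\bigr).\tag{16}$$

The double prime means that the first and last terms are halved.

Let $\varphi(t)$ be the integrand in (16). The error of the trapezoidal rule along the exact solution is

$$E_i:=h\sum_{j=0}^i{}''\,\varphi(t_j)-\int_0^{t_i}\varphi\,dt=h\int_0^{t_i}b(t/h)\,\varphi'(t)\,dt,$$

where

$$b(s)=s-\lfloor s\rfloor-\tfrac12=-\sum_{k\ge1}\frac{\sin2\pi ks}{\pi k}.$$

The derivative $\varphi'(t)$ is a combination of $F(x)$ and $DF(x)v$, evaluated at $z(t)$, with smooth deterministic scalar coefficients. Both functions are affine in $v$. By (7),

$$\mathbb E_\Pi|F|_+^2\le S^2,\qquad\mathbb E_\Pi|DF\,v|_+^2\le L^2S^2.$$

Apply Lemma 4.2 with $\xi=\pm2\pi k/h$ to the components of $Q^{-1}F$ and $Q^{-1}DF\,v$, and add the squares. Summing over $k$ gives

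$$\bigl(\mathbb E_\Pi|E_i|_+^2\bigr)^{1/2}\le CSh\sum_{k\ge1}k^{-1}(h/k)^{1/2}\le CSh^{3/2}.$$

Let $e_i=(\mathbb E_\Pi|x_i-x(t_i)|_+^2)^{1/2}$. Subtract the two formulae in (16), and use (7) and $\sigma(0)=0$. This gives

$$e_i\le CSh^{3/2}+Ch\sum_{j<i}e_j.$$

By the discrete Gronwall inequality, $e_i\le CSh^{3/2}$. The velocity components of (16) then give the same bound for $v_i-v(t_i)$. □

*Proof of Proposition 4.1(ii).* The norms $|\cdot|_-$ and $|\cdot|_+$ are dual, and $|\nabla H(z)-\nabla H(z')|_-\le C|z-z'|_+$. Since the exact flow conserves $H$,

$$|H(z_n)-H(z)|\le|\nabla H(z(T))|_-\,|z_n-z(T)|_++C|z_n-z(T)|_+^2 .$$

By stationarity, $\mathbb E_\Pi|\nabla H(z(T))|_-^2\le CS^2$. The claim follows from (i) and the Cauchy–Schwarz inequality. □

### 4.5. The Wasserstein Error

*Proof of Proposition 4.1(iii).* The Lipschitz constant of $\Psi_h$ is at most $1+Ch$. By the triangle inequality it is enough to show

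$$W_2\bigl((\Psi_h)_\#\Pi,\Pi\bigr)\le CSh^3.\tag{17}$$

We vary the step length $s\in[0,h]$ and put $\mu_s=(\Psi_s)_\#\Pi$. Write $\{\psi,g\}=\nabla_x\psi\cdot\nabla_vg-\nabla_v\psi\cdot\nabla_xg$. Let $\phi\in C_c^\infty(\mathbb R^{2N})$ and $\psi=\phi\circ\Psi_s$. The three factors in (2) preserve the bracket, so

$$\partial_s\psi=\bigl\{\psi,\ \tfrac12V+(H-V)\circ\Xi_1^{s/2}+\tfrac12V\circ\Xi_2^s\circ\Xi_1^{s/2}\bigr\}=\{\psi,H+\Gamma\},$$

where

$$\Gamma=\tfrac12\bigl(V(y)-V(x)+s\,v\cdot F(x)\bigr)+\tfrac18s^2|F(x)|^2,\qquad y=\sigma'(s)x+\sigma(s)\bigl(v+\tfrac s2F(x)\bigr).$$

Since $\mathbb E_\Pi\{\psi,H\}=0$,

$$\frac d{ds}\int\phi\,d\mu_s=\langle\nabla_x\psi,\nabla_v\Gamma\rangle-\sum_{m\ge1}\langle A^*\psi_{m+1},\Gamma_m\rangle-\langle\nabla_v\psi_1,\nabla_x\Gamma_0\rangle.\tag{18}$$

We bound each of the three terms by $Cs^2S\|\nabla\psi\|$.

First, $\nabla_v\Gamma=\frac12(sF(x)-\sigma(s)F(y))$. By (7), $\|F(y)-F(x)\|\le CsS$, and hence $\|\nabla_v\Gamma\|\le Cs^2S$. This bounds the first term.

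For $m\ge1$, (9) gives $\|A^*\psi_{m+1}\|\le C\sqrt m\,\|\nabla\psi_{m+1}\|$. The second term is therefore at most $C\|\nabla\psi\|\,\|\nabla_v\Gamma\|$ in modulus, as required.

For the third term let $\bar F(x)=\mathbb E_vF(y)$. Differentiating $\Gamma_0=\mathbb E_v\Gamma$ gives

$$\nabla_x\Gamma_0=\tfrac12F-\tfrac12\bigl(\sigma'(s)I+\tfrac12s\,\sigma(s)\,DF\bigr)\bar F+\tfrac14s^2\,DF\,F .$$

Thus $\|\nabla_x\Gamma_0-\frac12(F-\bar F)\|\le Cs^2S$.

We compare $\bar F$ with $P_tF$, where $t=s^2/2$. Start the diffusion $Y$ at $x\sim\pi$ and take $v=\sqrt2\,W_t/s$. Then

$$Y_t=x+sv-\int_0^t\nabla U(Y_r)\,dr .$$

By stationarity of $Y$ and the definition of $y$, we have $\mathbb E|Y_t-y|_-^2\le Cs^4S^2$. Consequently $\|\bar F-P_tF\|\le Cs^2S$.

Finally, the vector field $g=\nabla_v\psi_1$ depends on $x$ only. It satisfies $\|g\|\le\|\nabla\psi\|$ and $\|\nabla_xg\|=\|\nabla_x\psi_1\|\le\|\nabla\psi\|$. Also $\|\nabla_xF\|=\|DF\,v\|\le LS$. The spectral theorem and the inequality $1-e^{-t\nu}\le t\nu$ give

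$$|\langle g,F-P_tF\rangle|\le t\,\|\nabla_xg\|\,\|\nabla_xF\|\le Cs^2S\|\nabla\psi\|.$$

These estimates bound the third term of (18).

Since $\Psi_s$ is Lipschitz, we have shown that

$$\Bigl|\frac d{ds}\int\phi\,d\mu_s\Bigr|\le Ch^2S\,\|\nabla\phi\|_{L^2(\mu_s)}.$$

By the Riesz representation theorem in $L^2(d\mu_s\,ds)$, the curve $\mu_s$ solves a continuity equation whose velocity field $\zeta_s$ satisfies $\int_0^h\|\zeta_s\|_{L^2(\mu_s)}^2ds\le CS^2h^5$. Any weakly continuous solution with finite second moments obeys

$$W_2(\mu_0,\mu_h)\le\int_0^h\|\zeta_s\|_{L^2(\mu_s)}\,ds$$

by [1, Theorem 8.3.1]. This proves (17). □

### 4.6. Passage to the Hilbert Space

*Proof of Theorems 3.1 and 3.3.* Restrict $\Phi$ to the first $N$ modes, and divide the $j$th position and velocity by $\lambda_j$. This gives the setting of Subsection 4.1 with $\omega=1$ and $F_j=\lambda_jf_j$. Take

$$Q=\beta^{-1}\operatorname{diag}(j^\ell\lambda_j),\qquad\beta=\sup_jj^\ell\lambda_j .$$

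Then $|q|_\ell=\beta|x|_-$ and $|F|_+\le\beta|f|_{-\ell}$, and (7) holds with $L=\beta^2K$.

Let $q^N$ be the projection of $q$ on the first $N$ modes. By Condition 2.1(iii), Fernique's theorem and dominated convergence, the normalized densities proportional to $e^{-\Phi(q^N)}$ converge to $d\Pi/d\Pi_0$ pointwise and in $L^1(\Pi_0)$. The same argument gives $\limsup_NS\le CM$.

The truncated flows, integrators and acceptance probabilities converge $\Pi_0$-almost surely to their Hilbert space counterparts, the first two in $|\cdot|_\ell$ [5, Propositions 4.1 and 4.3, Theorem 4.1]. Since $1-a\le|\Delta|$, Theorem 3.1 follows from Proposition 4.1(i), (ii) and Fatou's lemma. Theorem 3.3 follows from Proposition 4.1(iii) and the lower semicontinuity of $W_2$ under weak convergence. □

### 4.7. Lower Bounds

The acceptance probability involves the integral of the force between the initial and proposed positions. The next lemma shows that $n$ evaluations leave this integral uncertain by $n^{-3/2}$.

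Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $|\chi'|\le1$ and $\chi_0=\int\chi>0$.

**Lemma 4.3.** *Let $\eta\in(0,1]$ and let $R\ge2$ be an integer. For each $n\ge1$ there is a random smooth $\Phi\in\mathcal P$, depending only on $q_1$, with the following property. Run any force-based integrator with $n$ evaluations from $(q,v)\sim\Pi_0$, drawn independently of $\Phi$. Let $\mathcal E$ be an event determined by the input, seed and answers, on which $|q_1|\le R-1$ and $|q_1^*-q_1|\ge\eta$. Then*

$$\mathbb E\bigl[\mathbb I_{\mathcal E}\,(1\wedge|\Delta|)\bigr]\ge c(\eta,R)\,n^{-3/2}\,\mathbb P(\mathcal E).$$

*Proof.* Put $k=R+\lceil(2n+2)/\eta\rceil$. With independent uniform signs $\varepsilon_j$, define

$$\Phi(q)=\frac1k\sum_{j=-Rk}^{Rk-1}\varepsilon_j\int_0^{q_1}\chi(kr-j)\,dr .$$

Then $|\Phi|\le R/k\le1$ and $|f|_{-\ell}\le1/k$, and $f$ is $1$-Lipschitz. Thus $\Phi\in\mathcal P$.

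The sign $\varepsilon_j$ affects $f$ only when $q_1$ lies in the cell $(j/k,(j+1)/k)$. We may therefore suppose that each evaluation reveals the sign of the cell visited, if there is one. This determines $f$ and all its derivatives at that point. Given the whole run, the unrevealed signs are still independent and uniform.

On $\mathcal E$, at least $\eta k-2\ge2n$ cells lie entirely between $q_1$ and $q_1^*$. Select the first $n$ of them whose signs are unrevealed. Condition on the run and on all other signs. Then $\Delta=Z+Y$, where $Z$ is fixed and $Y$ is $\chi_0k^{-2}$ times a sum of $n$ independent uniform signs.

The variable $Y$ is symmetric, $|Y|\le1$, and $\max(|Z+Y|,|Z-Y|)\ge|Y|$. By Khintchine's inequality, the conditional expectation of $1\wedge|\Delta|$ is at least

$$\tfrac12\mathbb E|Y|\ge c\,k^{-2}\sqrt n\ge c(\eta,R)\,n^{-3/2}.\qquad\square$$

*Proof of Theorem 3.2.* (i) The first condition in (5) implies

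$$\mathbb E_\Pi(1-a)=\mathbb E_\Pi(1-e^{-\Delta})_+\ge\tfrac12\mathbb E_\Pi|1-e^{-\Delta}|\ge\tfrac14\mathbb E_\Pi(1\wedge|\Delta|).$$

Choose $R$ so that $\Pi_0(|q_1|>R-1)\le e^{-2}\eta/2$. Let

$$\mathcal E=\{|q_1|\le R-1,\ |q_1^*-q_1|\ge\eta\}.$$

By (4) and (5), $\mathbb P(\mathcal E)\ge e^{-2}\eta/2$ when the input has law $\Pi_0$. Lemma 4.3 and (4) now give the required bound on average over the random potential, and hence for one of its values.

(ii) Since $T\notin2\pi\mathbb Z$, (6) provides a bounded set $\mathcal B$ of pairs $(q_1,v_1)$, of positive Gaussian measure, on which $|q_1(T)-q_1|\ge2$ for every $\Phi\in\mathcal P$. Take the random potential of Lemma 4.3 with $\eta=1$ and with $R$ so large that $|q_1|\le R-1$ on $\mathcal B$.

For this potential the exact flow conserves

$$H_1=\frac{q_1^2+v_1^2}{2\lambda_1^2}+\Phi(q).$$

The trajectory error does not involve $\Delta_0$. We may therefore redefine $\Delta_0$ as the change in the quadratic part of $H_1$, so that $\Delta=H_1(q^*,v^*)-H_1(\Xi^T(q,v))$.

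Let $e$ be the Euclidean error in the pair $(q_1^*,v_1^*)$, and let $\mathcal E=\mathcal B\cap\{|q_1^*-q_1|\ge1\}$. On $\mathcal B$ we have $1\wedge|\Delta|\le Ce$, because $H_1$ is Lipschitz on bounded sets, uniformly in the potential. On $\mathcal B\setminus\mathcal E$ we have $e\ge1$. Hence

$$\mathbb E\,e\ge c\,n^{-3/2}\,\mathbb P(\mathcal E)+\mathbb P(\mathcal B\setminus\mathcal E)\ge c'\,n^{-3/2}.\tag{19}$$

By (4), this bound on the average over $\Phi$ remains true, with a smaller constant, when the input has law $\Pi$. □

*Proof of Theorem 3.4.* For the upper bounds, apply Proposition 4.1 with $\omega=0$ and $Q=I$. Integration by parts gives $\mathbb E_\pi|\nabla U|^2\le LN$, so $S^2\le(1+L)N$.

For the lower bound take

$$U(x)=\tfrac12|x|^2+\sum_{j=1}^N\Phi^{(j)}(x_j),$$

where the $\Phi^{(j)}$ are independent copies of the potential used in (19), with $\lambda_1=1$. Then $0\le D^2U\le2I$. When $z\sim\Pi$, the triples $(\Phi^{(j)},x_j,v_j)$ are independent. For a given $j$, the other triples may therefore be regarded as part of the seed. By (19), each coordinate pair has mean square error at least $cn^{-3}$. Summing over $j$ and choosing a value of the random potential completes the proof. □

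## 5. Two Illustrations

### 5.1. Starting Away from Equilibrium

A Gaussian initial velocity is not enough for Theorem 3.1. In high dimensions the speed is nearly deterministic, so trajectories that leave a common point can all resonate with the time grid.

**Proposition 5.1.** *Let $T=1$. For all large $n$ there is a smooth $\Phi\in\mathcal P$ for which the scheme (2), started at $q=0$ with $v\sim\pi_0$, has rejection probability at least $c\,h^{4(\kappa-\ell)-1}$. The constant $c>0$ does not depend on $n$.*

The exponent is less than $3/2$ when $\kappa-\ell<5/8$. It tends to $1$ as $\ell$ approaches the limit $\kappa-1/2$ of Condition 2.1.

*Proof.* Let $N=256n^2$ and define $J:\mathcal H^\ell\to\mathbb R^N$ by $Jq=N^{-1/2}(q_j/\lambda_j)_{j\le N}$. Its operator norm satisfies

$$\|J\|^2\asymp N^{2(\kappa-\ell)-1}\asymp h^{2-4(\kappa-\ell)}.$$

The variable $|Jv|^2$ has mean $1$ and variance $2/N$. By Chebyshev's inequality, $\bigl||Jv|-1\bigr|\le h/8$ with probability at least $1/2$.

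The points $\rho_i=\sin(ih)$, $0\le i\le n$, are more than $h/2$ apart. Define $g$ by $g(0)=0$ and

$$g'(r)=\frac h4\sum_{i=0}^{n-1}\chi\Bigl(\frac{r-\rho_i-h/8}{h/4}\Bigr),$$

and set $\Phi(q)=g(|Jq|)/\|J\|^2$. We have $|g''|\le1$ and $0\le g'(r)\le r$, so the force is $1$-Lipschitz. Also $0\le g,g'\le h$, so $\Phi\in\mathcal P$ for large $n$.

The function $g'$ vanishes within distance $h/8$ of each $\rho_i$. On the event above, induction shows that the $i$th numerical position is $\rho_iv$ and that every kick is zero. Therefore

$$\Delta=\Phi(\rho_nv)=\frac{\chi_0\,h}{16\|J\|^2}\asymp h^{4(\kappa-\ell)-1}.\qquad\square$$

### 5.2. Unadjusted HMC

Let $\mathsf P$ be the Markov kernel on $\mathbb R^N$ that draws $v\sim N(0,I)$, takes $n$ Verlet steps and keeps the final position, with no accept/reject test.

**Corollary 5.1.** *Let $U$ be $\alpha$-strongly convex with $L$-Lipschitz gradient, and let $T^2=\alpha/(2L^2)$. For every initial law $\mu$ with finite second moment,*

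$$W_2(\mu\mathsf P^j,\pi)\le(1-\alpha T^2/4)^j\,W_2(\mu,\pi)+C(\alpha,L)\sqrt N\,h^2 .$$

*Proof.* We use the usual coupling, in which two trajectories share their initial velocity. By (16), their position differences satisfy

$$\delta_i=\delta_0-h\sum_{j=0}^i{}''\,(t_i-t_j)\,\mathsf M_j\delta_j,$$

with symmetric matrices $\alpha I\le\mathsf M_j\le LI$. The scalar weights sum to $t_i^2/2$, and $LT^2\le1/2$. Hence $|\delta_i|\le2|\delta_0|$, and then $|\delta_i-\delta_0|\le LT^2|\delta_0|$. It follows that

$$|\delta_n|\le\bigl(1-\tfrac12\alpha T^2+\tfrac12L^2T^4\bigr)|\delta_0|=\bigl(1-\tfrac14\alpha T^2\bigr)|\delta_0|.$$

Theorem 3.4 gives $W_2(\pi\mathsf P,\pi)\le C\sqrt Nh^2$. The result follows by iterating the triangle inequality. □

For fixed $\alpha$ and $L$, and up to a logarithmic factor, accuracy $\epsilon\le1$ therefore costs $\mathcal O(N^{1/4}\epsilon^{-1/2})$ gradient evaluations. Under the same hypotheses, the bound in [6] for randomized HMC is $N^{1/3}\epsilon^{-2/3}$. Earlier $N^{1/4}$ results for the Verlet method, such as [16], assume additional smoothness. The corollary concerns this particular algorithm: other samplers achieve subpolynomial dependence on $N$ at fixed accuracy [17].

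## 6. Conclusions

For Lipschitz forces and equilibrium initial data, we have established three facts about the integrator of [5].

- Its trajectory error has order $3/2$, and no force-based integrator has a better worst-case order at times $T\notin2\pi\mathbb Z$.
- Its rejection probability has order $3/2$, and no admissible force-based integrator has a better worst-case order.
- Its Wasserstein error has order two.

The bounds in the first two items are sharp over the class $\mathcal P$. For an individual smooth potential, higher order methods [18] can still be useful.

Two questions remain open. The constant in our rejection bound is quadratic in $S$. A bound linear in $S$ would show that the step $h\asymp N^{-1/3}$ gives non-degenerate acceptance for the Verlet method on $\mathbb R^N$, with only a Lipschitz gradient; we have not proved this. We also do not know how far the rejection probability on $\mathcal H$ can be reduced by integrators that use values of $\Phi$.

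## Appendix: Reduction to Smooth Potentials

Let $V$ satisfy (7), and let $\varrho_\delta$ be an even smooth probability density supported in the ball of radius $\delta\le1$. Put

$$V_\delta=V*\varrho_\delta+\tfrac12\delta|Qx|^2 .$$

The force of $V_\delta$ satisfies the Lipschitz condition in (7) with constant $L+\delta$. All derivatives of $V_\delta$ of order at least two are bounded.

Since $|V*\varrho_\delta-V|\le L\delta^2/2$, the new unnormalized density is bounded by a constant times $e^{-U(x)-\delta|Qx|^2/2}$. It therefore has moments of all orders. As $\delta\to0$ with $N$ fixed, the normalized densities converge pointwise and in $L^1$. The function $\delta^2|Qx|^2e^{-\delta|Qx|^2/2}$ tends to zero uniformly, so dominated convergence also gives $S_\delta\to S$.

The forces converge locally uniformly, with a common Lipschitz constant. Hence the flows, integrators and energy errors converge pointwise. Parts (i) and (ii) of Proposition 4.1 pass to the limit by Fatou's lemma, and part (iii) by the lower semicontinuity of $W_2$.
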